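# The price of dimension adaptability in Gaussian process models with variable selection and projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** With variable selection or linear projection, a rescaled Gaussian process prior estimates an $\alpha$-smooth function of $d_0$ out of $d$ linear features at nearly the $d_0$-dimensional minimax rate, if error is averaged over the design. We ask what this adaptability costs when predictions are wanted under a different covariate distribution. For random design regression with $d_0\ge2$, we show that the worst case posterior convergence rate in $L_p$ has exponent $2\alpha(\alpha+d_0/p)/(2\alpha+d_0)^2$, the upper bound requiring a condition on the design near its boundary. This is below the minimax exponent for every $p>2$, and no other dimension adaptive prior on the rescaling and the projection improves it. When $2\alpha(d-d_0)<d_0^2$, the model with no dimension reduction converges polynomially faster in the supremum norm, even over functions that really are $d_0$-dimensional. The reversal persists, on a smaller range of $\alpha$, when every direction has its own rescaling.

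## 1 Introduction

Gaussian process (GP) models for functions of several variables are often given a means of discarding directions, either by selecting variables (Linkletter et al., 2006) or by projecting onto a subspace (Tokdar et al., 2010).

Theory supports this practice. Van der Vaart and van Zanten (2009) showed that a randomly rescaled square exponential GP adapts to unknown smoothness. Tokdar (2011) showed that selection or projection makes it adapt to dimension too. If the true function $f_0$ of $d$ variables is $\alpha$-smooth and depends on $d_0$ linear features, the posterior converges at rate $n^{-\alpha/(2\alpha+d_0)}$, up to logarithms. Later work covers separate rescalings (Bhattacharya et al., 2014; Castillo and Randrianarisoa, 2024), growing $d$ (Yang and Tokdar, 2015; Odin et al., 2024) and recovery of the relevant variables (Jiang and Tokdar, 2021). In these rate results dimension reduction helps when $d_0<d$ and costs no power of $n$ when $d_0=d$.

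They all average the error over the training distribution. Tokdar (2011, Section 4), discussing density regression, suggests that the rate carries over to any absolutely continuous test distribution. This is immediate when the density ratio is bounded, but otherwise calls for control of an $L_p$ error with $p>2$. Is dimension adaptability still free in that case? Could a model that looks for a subspace predict worse than one that does not?

It can. Take $d=10$, $d_0=8$, $\alpha=2$ and a uniform design. Selection or projection improves the guaranteed $L_2$ rate from $n^{-1/7}$ to $n^{-1/6}$. We show that, up to factors $n^{o(1)}$, its worst case rate in the supremum norm is exactly $n^{-1/18}$. Over the same eight-dimensional functions, the model with rescaling alone achieves $n^{-1/11}$.

The cause is masking. Let $f_0$ be a faint, rapid oscillation in one variable plus a much taller bump in $d_0$ variables. A one-dimensional model can fit the oscillation. A $d_0$-dimensional model can fit the bump, but cannot afford to resolve the oscillation. The posterior keeps the feature with the larger $L_2$ norm, and so it can erase a bump for which the data hold overwhelming evidence. A model without dimension reduction never faces this choice.

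Three lines of earlier work are close to ours. Arbel et al. (2013) showed that an $L_2$-adaptive sieve prior can be polynomially suboptimal for pointwise loss; Giné and Nickl (2011) and Hoffmann et al. (2015) study posterior rates in strong norms more generally. Uniform rates with deterministic tuning are given by Yang et al. (2017) for GP regression and by Hou and Li (2026) for Gaussian kernel ridge regression. In parametric models, consistent selection is known to inflate worst case risk (Yang, 2005; Leeb and Pötscher, 2008). We know of no earlier result that identifies the cost of dimension adaptation for a nonparametric posterior, or shows that the cost can exceed the benefit.

Section 2 states the results. Section 3 proves them from local estimates that hold simultaneously for all rescalings and projections. Section 4 discusses their scope.

## 2 Main results

### 2.1 Mixtures of rescaled and projected GPs

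Let $\mathbb U(r)$ be the closed disc of radius $r$ about the origin of $\mathbb R^d$, and let $\mathbb U=\mathbb U(1)$. For a symmetric nonnegative definite matrix $T$, consider the zero mean GP with covariance
$$\kappa_T(x,y)=\exp(-\|T(x-y)\|^2).$$
All our priors are mixtures of these laws over $T$. Three of them have $T=AR$, with $A>0$ and $R$ an orthogonal projection.

* *GPlp* takes $R=Q'\mathrm{diag}(B)Q$. Here $B$ has a positive mass function on $\{0,1\}^d$, and $Q$ is an independent orthogonal matrix with Haar density bounded away from zero. Given $(B,Q)$, the variable $A^{|B|}$ has a fixed gamma distribution, where $|B|$ is the rank of $R$. If $B=0$, then $A=1$.
* *GPvs* is the same with $Q=I$.
* *GPr*, the model with rescaling alone, takes $R=I$ and $A^d$ gamma distributed.

The first two are the priors of Tokdar (2011), and the third is that of van der Vaart and van Zanten (2009).

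Fix $\alpha>0$. Let $\mathcal F_r$ consist of the functions $f_0(x)=v(R_0x)$, where $R_0$ is an orthogonal projection of rank $r$ and $v$ is in the unit ball of the Hölder space $C^\alpha(\mathbb R^d)$. The subclass with $R_0$ diagonal is $\mathcal F_r^{vs}$. The subclass with $R_0$ the projection on the first $r$ coordinates is $\mathcal F_r^0$.

### 2.2 Mean regression and shifted test distributions

We observe $Y_i=f_0(X_i)+\xi_i$, $1\le i\le n$, with independent $N(0,\sigma_0^2)$ errors. The $X_i$ are independent of the errors and are independent draws from a law $G$ on $\mathbb U$. The density of $G$ lies between two positive multiples of $(1-\|x\|^2)^\beta$ for some $\beta\ge0$. Thus $\beta=0$ covers all densities bounded above and below.

The model's noise level $\sigma$ ranges over an interval $[\sigma_1,\sigma_2]\subset(0,\infty)$ containing $\sigma_0$. Under the three named priors, $\sigma$ is independent of $(T,f)$ and has a density bounded away from zero on this interval. The posterior $\Pi^n$ *converges at rate $\epsilon_n$ over $\mathcal F$* in a norm $\|\cdot\|$ if
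$$\sup_{f_0\in\mathcal F}\mathbb E_{f_0}\Pi^n(\|f-f_0\|>\epsilon_n)\to0.$$

Write $\|\cdot\|_G$ for the $L_2(G)$ norm. For $2\le p\le\infty$, write $\|\cdot\|_p$ for the $L_p$ norm under the uniform law on $\mathbb U(1/2)$, a region well covered by the design. Define $q$ by $2/p+1/q=1$. Let $\mathcal G_p$ be the set of test distributions whose density with respect to this uniform law has $L_q$ norm at most 2. In particular, $\mathcal G_\infty$ contains every absolutely continuous law on $\mathbb U(1/2)$. Hölder's inequality gives $\|u\|_{G^*}\le\sqrt2\|u\|_p$ for $G^*\in\mathcal G_p$.

We say the posterior has *$p$-exponent at most $\rho$* if, for every $\rho'>\rho$, there are nonrandom $f_n\in\mathcal F^0_{d_0}$ and $G_n^*\in\mathcal G_p$ with
$$\mathbb E_{f_n}\Pi^n\big(\|f-f_n\|_{G_n^*}\le n^{-\rho'}\big)\to0.$$
This rules out every rate $n^{-\rho'}$ with $\rho'>\rho$ in $\|\cdot\|_p$.

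### 2.3 Variable selection and projection

Set
$$\rho_p=\frac{2\alpha(\alpha+d_0/p)}{(2\alpha+d_0)^2}.$$

**Theorem 1.** *Let $2\le d_0\le d$ and $2\le p\le\infty$. Consider GPlp with the class $\mathcal F_{d_0}$, or GPvs with the class $\mathcal F^{vs}_{d_0}$.*

*(a) If $p=2$ or $d-d_0\le2\beta+4$, the posterior converges over the class in $\|\cdot\|_p$ at rate $n^{-\rho_p}(\log n)^C$ for some $C$.*

*(b) For every $\beta\ge 0$, the posterior has $p$-exponent at most $\rho_p$.*

The $d_0$-dimensional minimax exponent is $\alpha/(2\alpha+d_0)$ for all $p$ (Stone, 1982). It equals $\rho_2$ and exceeds $\rho_p$ for every $p>2$. By contrast, Goldenshluger and Lepski (2009) show in the white noise model that an estimator can adapt to unknown structure of this kind in the supremum norm without losing a power of $n$.

### 2.4 Arbitrary dimension adaptive mixtures

Now give $(T,\sigma)$ any prior, possibly depending on $n$, $\alpha$, $d_0$ and $G$. Say that it *attains $\gamma$ in dimension $r$* if its posterior converges over $\mathcal F^0_r$ in $\|\cdot\|_G$ at rate $n^{-\gamma'}$ for every $\gamma'<\gamma$.

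**Theorem 2.** *Let $2\le d_0\le d$ and $2\le p\le\infty$. Suppose the prior attains $\alpha/(2\alpha+d_0)$ in dimension $d_0$.*

*(a) If $T$ is always a multiple of an orthogonal projection, and the prior attains some $\gamma>\alpha/(2\alpha+d_0)$ in dimension one, then the $p$-exponent is at most $\rho_p$.*

*(b) If $T$ is unrestricted, and the prior attains $\alpha/(2\alpha+d_0-1)$ in dimension $d_0-1$, then the $p$-exponent is at most*
$$\frac{2\alpha(\alpha+d_0/p)}{(2\alpha+d_0)(2\alpha+d_0-1)}.$$

By (a), any polynomial gain on functions of one variable incurs the full cost in Theorem 1. Part (b) allows a separate rescaling for each axis, and also the combination of separate rescalings with a rotation proposed in Tokdar (2011, Section 4).

### 2.5 Comparison with rescaling alone

**Theorem 3.** *Let $1\le d_0\le d$. Under GPr, the posterior converges over $\mathcal F_{d_0}$ in $\|\cdot\|_\infty$ at rate $n^{-\alpha/(2\alpha+d+d_0)}(\log n)^C$ for some $C$.*

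Comparing exponents gives the following, for every $\beta\ge0$.

**Corollary 1.** *In the worst case over $\mathcal F^0_{d_0}$ and $\mathcal G_\infty$, the following priors converge polynomially more slowly than GPr:*

* *GPvs, GPlp and all priors in Theorem 2(a), if $d_0\ge2$ and $2\alpha(d-d_0)<d_0^2$;*
* *all priors in Theorem 2(b), if $2\alpha(d-d_0+1)<d_0(d_0-1)$.*

## 3 Local properties of GP extensions

Put $m=\lceil\log n\rceil$. We write $u\lesssim v$, or $u=\tilde O(v)$, if $u\le Cm^Cv$ for a constant $C$. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$. Claims involving the data hold for large $n$ on events of probability $1-o(1)$, uniformly in $f_0$.

Let $\theta=(T,\sigma)$ and $\Theta=\{\theta:\|T\|\le n\}$. A property holds for *typical* $\theta$ if its posterior probability tends to one in probability, again uniformly. If $a_1\ge\dots\ge a_d$ are the eigenvalues of $T$, set
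$$D(T)=\prod_{j=1}^d\max(1,a_j).$$

The reproducing kernel Hilbert space $\mathbb H_T$ of $\kappa_T$ consists of the real functions $h(x)=\int e^{i\omega'x}\psi(\omega)\,d\mu_T(\omega)$ on $\mathbb R^d$, where $\mu_T=N(0,2T^2)$ and $\|h\|_T=\|\psi\|_{L_2(\mu_T)}$. Cauchy–Schwarz and the Gaussian moment formula bound the derivatives along any vector $z$:
$$|\partial_z^jh|\le\|h\|_T\,(2\|Tz\|)^j\sqrt{j!},\qquad j\ge0.\tag{1}$$
So if $\|h\|_T\le n$, then on $\{y:\|T(y-x)\|\le1\}$ the function $h$ differs negligibly from its degree $m$ Taylor polynomial at $x$.

Suppose $R$ has rank $k$, and $g$ is a function on its range whose Fourier transform vanishes for $\|\omega\|>a$. The density of $\mu_{aR}$ is at least $ca^{-k}$ for $\|\omega\|\le a$, so
$$\|g\circ R\|_{aR}^2\le Ca^k\|g\|_{L_2}^2.\tag{2}$$

Identify a function with its vector of values at the design when needed, and write $\langle u,v\rangle=\sum_i u(X_i)v(X_i)$ and $|u|_X^2=\langle u,u\rangle$. Let $\Gamma=(\kappa_T(X_i,X_j))_{i,j}$ and define
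$$w(x)=(\Gamma+\sigma^2I)^{-1}(\kappa_T(X_i,x))_i,\qquad Su(x)=S_\theta u(x)=\sum_iw_i(x)u(X_i).$$
Given $\theta$, the posterior is Gaussian with mean $\hat f=Sf_0+S\xi$ and covariance
$$\kappa^*(x,y)=\kappa_T(x,y)-\sum_iw_i(x)\kappa_T(X_i,y).$$
With $s^2(x)=\kappa^*(x,x)$, the standard kriging identities give
$$w_i(x)=\frac{\kappa^*(x,X_i)}{\sigma^2},\quad \sigma\|w(x)\|\le s(x),\quad s^2(x)=\sup_{h\ne0}\frac{h(x)^2}{\sigma^{-2}|h|_X^2+\|h\|_T^2}.\tag{3}$$

The quadratic form $\Lambda_\theta(u)=\langle u,u-Su\rangle$ is the penalized residual sum of squares. For all $h\in\mathbb H_T$,
$$|u-h|_X^2+\sigma^2\|h\|_T^2=\Lambda_\theta(u)+|h-Su|_X^2+\sigma^2\|h-Su\|_T^2.\tag{4}$$
In particular, $\Lambda_\theta(u)=|u-Su|_X^2+\sigma^2\|Su\|_T^2\le|u|_X^2$.

Finally, let $\lambda(\sigma)$ be the log density of $N(0,\sigma^2I)$ at $\xi$. The log marginal likelihood of $\theta$ is $\lambda(\sigma)+\ell(\theta)$, where
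$$\ell(\theta)=-\tfrac12\log\det(I+\sigma^{-2}\Gamma)-\frac{\Lambda_\theta(f_0)+2\langle\xi,f_0-Sf_0\rangle-\langle\xi,S\xi\rangle}{2\sigma^2}.\tag{5}$$

### 3.1 The posterior given the rescaling and the projection

**Lemma 1.** *Let $E\subset\mathbb U$ be compact and convex with $G(E)>0$.*

*(a) For $x\in E$ and $0<t\le1$, $G(x+t(E-x))\ge ct^{d+\beta}G(E)$.*

*(b) For any polynomial $P$ of degree at most $m$, there is $x\in E$ such that $|P|\ge\frac12\max_E|P|$ on $x+(E-x)/(4m^2)$. Consequently, if $|u-P|\le\eta$ on $E$, then*
$$\sup_E|u|\lesssim\eta+\Big(\frac1{G(E)}\int_Eu^2\,dG\Big)^{1/2}.\tag{6}$$

*Proof.* Concavity gives $1-\|x+t(y-x)\|^2\ge t(1-\|y\|^2)$, and (a) follows by a change of variables. For (b), let $x$ maximize $|P|$. For $y\in E$, Markov's polynomial inequality bounds the derivative of $t\mapsto P(x+t(y-x))$ on $[0,1]$ by $2m^2\max_E|P|$. This gives the first claim, and (a) then gives (6). ∎

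Define the cells $E_T(x,t)=\{y\in\mathbb U:\|T(y-x)\|\le t\}$ and the local sample size $n_T(x)=1+nG(E_T(x,1))$. Lemma 1(a) implies
$$G(E_T(x,t))\le Ct^{d+\beta}G(E_T(x,1)),\qquad x\in\mathbb U,\ t\ge1.\tag{7}$$
Boxes aligned with the eigenvectors of $T$ give two more facts. First, $n_T(x)\ge cn/D(T)$ on $\mathbb U(15/16)$. Second, $\mathbb U$ can be partitioned into $O(D(T))$ pieces within each of which $\|T(x-y)\|\le1$.

Let $\#E$ be the number of design points in $E$. Sets defined by at most three quadratic inequalities form a VC class. By the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Section 5.1), with probability tending to one all such sets satisfy
$$\#E\le2nG(E)+Cm,\qquad nG(E)\le2\#E+Cm.\tag{8}$$

**Lemma 2.** *The following hold uniformly in $\theta\in\Theta$ and $x\in\mathbb U$.*

*(a) $s^2(x)\lesssim1/n_T(x)$. Hence $\int s^2dG\lesssim D(T)/n$, and $s^2\lesssim D(T)/n$ on $\mathbb U(15/16)$.*

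*(b) The weight $w_i(x)$ is negligible if $X_i\notin E_T(x,m^3)$, and $|w_i(x)|\lesssim1/n_T(x)$ otherwise. Hence $\sum_i|w_i(x)|\lesssim1$.*

*(c) If $T=aR\ne0$, $a>m^4$ and $x\in\mathbb U(7/8)$, then $\int_{\mathrm{range}(R)}|\kappa^*(x,y)|\,dy\lesssim1/n$.*

*Proof.* (a) Let $\sigma^{-2}|h|_X^2+\|h\|_T^2=1$, and let $M\le1$ be the maximum of $|h|$ on $E_T(x,1)$. By (3) we must show $M^2n_T(x)\lesssim1$, and we may assume $M>1/n$. Apply Lemma 1(b) to the Taylor polynomial of $h$. It gives a shrunken copy $E'$ of the cell on which $|h|\ge M/3$, so $M^2\#E'\le9\sigma^2$. Lemma 1(a) and (8) give $n_T(x)\lesssim1+\#E'$, which proves the bound. Each piece of the partition then contributes $\tilde O(1/n)$ to $\int s^2dG$.

(b) We use exponential conjugation, a device of Combes and Thomas (1973). Put $z_j=T(X_j-x)$. Take a vector $t$ of length $1/m$ and let $M=\mathrm{diag}(e^{t'z_j})$. Note that $e^{t'z-\|z\|^2}=e^{\|t\|^2/4}e^{-\|z-t/2\|^2}$. So for $v\in\mathbb R^n$ and $\omega\sim N(0,2I)$,
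$$v'M\Gamma M^{-1}v=e^{\|t\|^2/4}\,\mathbb E\Big[\cos(\omega't/2)\Big|\sum_jv_je^{i\omega'z_j}\Big|^2\Big]\ge-2n\|v\|^2\,\mathbb P(|\omega't|>\pi).$$
The last probability is at most $2e^{-\pi^2m^2/4}$. Hence $v'M(\Gamma+\sigma^2I)M^{-1}v\ge\sigma^2\|v\|^2/2$, and $M(\Gamma+\sigma^2I)^{-1}M^{-1}$ has norm at most $2/\sigma^2$. The numbers $e^{t'z_j}\kappa_T(X_j,x)$ are bounded, so $\|Mw(x)\|\le C\sqrt n$. Choosing $t$ in the direction of $z_i$ gives
$$|w_i(x)|\le C\sqrt n\,e^{-\|z_i\|/m},$$
which proves the first claim.

If $X_i\in E_T(x,m^3)$, then $n_T(x)\lesssim n_T(X_i)$ by (7). Thus $|w_i(x)|\le s(x)s(X_i)/\sigma^2\lesssim1/n_T(x)$. By (7) and (8), there are $\tilde O(n_T(x))$ such points.

(c) Let $k$ be the rank of $R$. The part of its range where $a\|y-Rx\|\le2m^3$ has volume $\tilde O(a^{-k})$, and there $|\kappa^*(x,y)|\le s(x)s(y)\lesssim a^k/n$. On the rest of the range, each term in the definition of $\kappa^*$ has a negligible integral. Indeed, either its weight is negligible, or it is a Gaussian function centered at distance at least $m^3/a$ from that region. ∎

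**Lemma 3.** *Let $u$ be a nonrandom function, possibly depending on $n$, bounded by a constant. The following hold uniformly in $\theta,\theta'\in\Theta$.*

*(a) $\log\det(I+\sigma^{-2}\Gamma)+\langle\xi,S\xi\rangle\lesssim D(T)$.*

*(b) $|\langle\xi,g\rangle|\lesssim1+|g|_X$, both for $g=u-S_\theta u$ and for $g=S_\theta u-S_{\theta'}u$.*

*(c) For all $h$ with $\|h\|_T\le n$ and $\sup_{\mathbb U}|h|\lesssim1$, each of $|h-u|_X^2$ and $n\|h-u\|_G^2$ is at most twice the other plus $\tilde O(D(T))$. This includes $h=Su$.*

*(d) $\|S\xi\|_G+\|S\xi\|_\infty\lesssim(D(T)/n)^{1/2}$. Given $\theta$, the same bound holds for $f-\hat f$ with posterior probability $1-o(1)$.*

*Proof.* Take Taylor polynomials on the pieces of the partition. By (1), this approximates the ball $\|h\|_T\le n$, linearly and with negligible uniform error, from a space of dimension $\tilde O(D(T))$. The eigenvalues of $\Gamma$ are the squared singular values of the evaluation map $\mathbb H_T\to\mathbb R^n$. So all but $\tilde O(D(T))$ of them are negligible, and the others are at most $n$. This bounds the log determinant, which in turn bounds the trace of $\Gamma(\Gamma+\sigma^2I)^{-1}$.

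Condition on the design and fix $(\theta,\theta',x)$ with $x\in\mathbb U$. Outside an event of negligible probability, Gaussian tail bounds give the rest of (a), give (b), and give $|S\xi(x)|\lesssim\|w(x)\|+1/n$. When $\|\xi\|\le n$, all these quantities are Lipschitz in $(\theta,\theta',x)$ with constants polynomial in $n$, since $\|(\Gamma+\sigma^2I)^{-1}\|\le\sigma_1^{-2}$. A union bound over a net of polynomial size makes the bounds uniform.

The first claim of (d) now follows from (3) and Lemma 2(a). The process $f-\hat f$ has variance $s^2$, and its increments have variance at most $2n^2\|x-y\|^2$. Lemma 2(a), Dudley's entropy bound and Markov's inequality give the second claim.

For (c), write $h=h_0(T\,\cdot)$ with $\|h_0\|_I=\|h\|_T$. By (1), moving $T$ to a point of an $n^{-3}$-net changes $h$ by $O(n^{-2})$ on $\mathbb U$. Combined with the piecewise polynomial approximation, this shows that the functions in (c) with $D(T)\le2^j$ have uniform metric entropy $\tilde O(2^j)$ at radius $1/n$. Apply Bernstein's inequality to $(h-u)^2$, and take a union bound over these nets and the $O(m)$ values of $j$. The function $Su$ qualifies by (4) and Lemma 2(b). ∎

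### 3.2 Variable selection and linear projection extensions

**Lemma 4.** *Let $1\le d_0\le d$. Under GPlp or GPvs, with $f_0$ in the corresponding class, put $r=d_0$. Under GPr, with $f_0\in\mathcal F_{d_0}$, put $r=d$. Let $\epsilon_n=n^{-\alpha/(2\alpha+r)}$. Typical $\theta$ satisfy*
$$D(T)+\Lambda_\theta(f_0)\lesssim n\epsilon_n^2,\qquad\|f_0-Sf_0\|_G\lesssim\epsilon_n.\tag{9}$$
*They also satisfy, for all $T_*=aR$ in the prior's support with $1\le a\le n/2$,*
$$\ell(\theta)\ge\ell(T_*,\sigma)-\tilde O(D(T_*)).\tag{10}$$

*Proof.* Under *GPr*, regard $f_0$ as a function of all $d$ variables and take $R_0=I$. We use the approximation of van der Vaart and van Zanten (2009). Multiply $f_0$, viewed on the range of $R_0$, by a fixed smooth cutoff equal to one on the unit disc. Convolve the result with $a^r\phi(a\,\cdot)$, where the Fourier transform of $\phi$ is smooth and even, equals one near zero and vanishes outside the unit disc. This gives a function $f_a$ of $R_0x$ with
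$$\sup_{\mathbb U}|f_a-f_0|\le Ca^{-\alpha},\qquad\|f_a\|^2_{aR_0}\le Ca^r,$$
the latter by (2). For $T_n=n^{1/(2\alpha+r)}R_0$ and any $\sigma$, (4) now gives $\Lambda_{(T_n,\sigma)}(f_0)\le Cn\epsilon_n^2$. By (5) and Lemma 3, on $\Theta$ we have
$$-\Lambda_\theta(f_0)/\sigma^2-\tilde O(D(T))\le\ell(\theta)\le-\Lambda_\theta(f_0)/(4\sigma^2)+\tilde O(D(T)).\tag{11}$$

For large $C$, the functions $\ell$ and $\lambda$ change by at most one over distances $n^{-C}$. A neighborhood of $T_*$ of that radius has prior mass at least $\exp\{-\tilde O(D(T_*))\}$. Writing $\pi$ for the prior, we get
$$Z(\sigma):=\int e^{\ell(T,\sigma)}\pi(dT)\ge\exp\{\ell(T_*,\sigma)-\tilde O(D(T_*))\}.$$
Given $\sigma$, the set where $e^\ell<Z(\sigma)/n$ has posterior probability at most $1/n$. This proves (10).

Taking $T_*=T_n$ and $\sigma$ near $\sigma_0$ shows that $\int e^{\lambda(\sigma)+\ell(\theta)-\lambda(\sigma_0)}\pi(d\theta)\ge\exp\{-\tilde O(n\epsilon_n^2)\}$. The integrand is a likelihood ratio with expectation one, and $\pi(D(T)>t)\le Ce^{-ct}$. Markov's inequality shows that typical $\theta$ have $D(T)\lesssim n\epsilon_n^2$, and hence lie in $\Theta$. Now (10) and (11) bound $\Lambda_\theta(f_0)$, and Lemma 3(c) completes (9). ∎

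By (9) and Lemma 3(d), *GPvs* and *GPlp* attain $\alpha/(2\alpha+r)$ in every dimension $r$.

We next pass from $L_2$ to the supremum norm. The residual $f_0-Sf_0$ may vary in all $d$ directions, so direct interpolation would bring in $d$ where we need $d_0$. The remedy is to hold the weights fixed and translate $f_0$.

**Lemma 5.** *Let $f_0\in\mathcal F_{d_0}$, $\theta\in\Theta$, $T=aR$ and $h=Sf_0$, with $a=1$ if $R=0$. For $1/n\le t\le1$ put $\eta=t^\alpha$ and $\epsilon=t^{\alpha+d_0/2}$. Suppose $\|h\|_T\lesssim\sqrt n\,\epsilon$. Suppose also that on $\mathbb U(7/8)$ we have $f_0-h=g_1+g_2$ with $\|g_1\|_{L_2}\lesssim\epsilon$ and $|g_2|\lesssim\eta$. Then*
$$|f_0(x)-h(x)|\lesssim\eta+\Omega(x),\qquad x\in\mathbb U(1/2),$$
*where $\Omega=0$ if $a\le m^4$, and otherwise*
$$\Omega(x)=|f_0(x)-f_0(Rx)|+\sum_i|w_i(x)|\,|f_0(X_i)-f_0(RX_i)|.$$

*Proof.* Suppose $a\le m^4$, and let $E=\{y:\|y-x\|\le m^{-4},\ \|R_0(y-x)\|\le t\}$. On $E$, the function $f_0-h$ is within $C\eta$ of a polynomial of degree $m$. Since $1/G(E)\lesssim t^{-d_0}$, the claim follows from (6).

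Suppose $a>m^4$. Define
$$\nu=\delta_{Rx}-\sum_{i:\,X_i\in E_T(x,m^3)}w_i(x)\delta_{RX_i},\qquad\Phi_g(z)=\int g(y+z)\,d\nu(y).$$
The signed measure $\nu$ is supported in $\mathbb U(5/8)$ and has total variation $\tilde O(1)$. The number $\Phi_{f_0}(0)$ differs from $f_0(x)-h(x)$ by at most $\Omega(x)$ plus a negligible term. On $\mathbb U(1/4)$ we have $\Phi_{f_0}=\Phi_h+\Phi_{g_1}+\Phi_{g_2}$. Minkowski's inequality gives $\|\Phi_{g_1}\|_{L_2}\lesssim\epsilon$ there, and also $|\Phi_{g_2}|\lesssim\eta$.

It remains to bound $\Phi_h$. Let $\varrho$ be the density of $\mu_T$ on the range of $R$. Up to a constant, $\varrho\hat\nu$ is the Fourier transform of $\int\kappa_T(y,\cdot)\,d\nu(y)$. This function differs negligibly in $L_1(\mathrm{range}(R))$ from $\kappa^*(x,\cdot)$. So Lemma 2(c) gives $\varrho|\hat\nu|\lesssim1/n$, while $|\hat\nu|\lesssim1$. By Plancherel's identity,
$$\|\Phi_h\|^2_{L_2(\mathrm{range}(R))}\le C\sup(\varrho|\hat\nu|^2)\,\|h\|_T^2\lesssim\epsilon^2.$$
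Since $\Phi_h(z)=\Phi_h(Rz)$, the same bound holds in $L_2(\mathbb U(1/4))$.

Finally, $\Phi_{f_0}$ depends only on $R_0z$ and has Hölder norm $\tilde O(1)$. Applying (6) on $\{z\in\mathbb U(1/4):\|R_0z\|\le t\}$ gives $|\Phi_{f_0}(0)|\lesssim\eta+\epsilon t^{-d_0/2}=2\eta$. ∎

*Proof of Theorem 1(a).* The case $p=2$ follows from (9) and Lemma 3(d). For $p>2$, take a typical $\theta$ and choose $t$ in Lemma 5 so that $\epsilon=n^{-\alpha/(2\alpha+d_0)}$. Then $\eta=n^{-\rho_\infty}$, and (9) supplies the hypotheses with $g_2=0$. We show that $\Omega\lesssim\eta$. We may assume $a>m^4$ and $k=\mathrm{rank}(R)<d$.

Let $\gamma=\beta/2+(d-d_0)/4$. We claim that for $\|y\|<1$ and $\|Ry\|\le5/8$,
$$|f_0(y)-f_0(Ry)|\lesssim\eta\,(1-\|y\|)^{-\gamma}.\tag{12}$$
Put $z=y-Ry$ and $F=f_0-f_0(\cdot-z)$, and let
$$E=\{y_1\in\mathbb U:\|y_1-y\|\le1/4,\ \|R_0(y_1-y)\|\le t\}.$$
The function $Sf_0$ is invariant under translation by $z$, and $E-z\subset\mathbb U(7/8)$. So (9) gives $\int_EF^2dG\lesssim\epsilon^2$.

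The density of $R_0X_1$ at $u$ is of order $(1-\|u\|^2)^{2\gamma}$. On the disc of radius $t/4$ about $(1-t/2)R_0y$, we have $1-\|u\|\ge(1-\|y\|)/2$ and $\|u-R_0y\|\le t$. Using Lemma 1(a) with ratio $1/8$ to impose the remaining constraint, we obtain $G(E)\ge ct^{d_0}(1-\|y\|)^{2\gamma}$. On $E$, the function $F$ is within $C\eta$ of a polynomial of fixed degree. So (6) proves (12).

Now fix $x\in\mathbb U(1/2)$. Every $y\in E_T(x,m^3)$ has $\|Ry\|\le5/8$. The part of this cell where $1-\|y\|\le\delta$ therefore has $G$-measure $\tilde O(a^{-k}\delta^{\beta+1})$. By (8) and Lemma 2(b), its design points have total absolute weight $\tilde O(\delta^{\beta+1}+a^k/n)$. Hence the shell $\delta/2<1-\|y\|\le\delta$ contributes to $\Omega(x)$ at most
$$\tilde O\big((\delta^{\beta+1}+a^k/n)\min(1,\eta\delta^{-\gamma})\big)\lesssim\eta+a^k/n.$$
Here we used $\gamma\le\beta+1$, which is the assumption $d-d_0\le2\beta+4$. Sum over the $O(m)$ dyadic shells with $\delta\ge1/n$. The remaining layer contributes $\tilde O(a^k/n)$. Since $a^k/n\lesssim\epsilon^2\le\eta$, we get $\Omega\lesssim\eta$.

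With Lemma 3(d), the posterior thus concentrates where $\|f-f_0\|_\infty\lesssim\eta$ and $\|f-f_0\|_2\lesssim\epsilon$. There, $\|f-f_0\|_p\lesssim\epsilon^{2/p}\eta^{1-2/p}=n^{-\rho_p}$. ∎

By the remark after Lemma 4, Theorem 1(b) is a special case of Theorem 2(a).

### 3.3 Masking under an arbitrary prior

Since the prior is now unspecified, information about $\theta$ must come from the assumed rates.

**Lemma 6.** *Under any prior on $\theta$, suppose the posterior converges in $\|\cdot\|_G$ at rate $n^{-\gamma}$, $\gamma>0$, over a uniformly bounded class. For $f_0$ in this class, typical $\theta$ satisfy $D(T)\le Cn^{1-2\gamma}$ and $|f_0-Sf_0|_X^2\lesssim n^{1-2\gamma}$.*

*Proof.* For typical $\theta$, the event $\|f-f_0\|_G\le n^{-\gamma}$ has conditional posterior probability at least $3/4$. By Anderson's inequality, so does $\|f-\hat f\|_G\le n^{-\gamma}$. The two events intersect, so $\|\hat f-f_0\|_G\le2n^{-\gamma}$.

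The second moment of $\|f-\hat f\|_G^2$ is at most three times its squared mean. The Paley–Zygmund inequality therefore gives $\int s^2dG\le10n^{-2\gamma}$. In the other direction, take $h=\kappa_T(x,\cdot)$ in (3) and use Jensen's inequality. For every $T$,
$$\int s^2dG\ge\Big(1+\sigma^{-2}\sum_i\int\kappa_T(x,X_i)^2\,dG(x)\Big)^{-1}\ge\frac1{1+Cn/D(T)}.$$
This proves the bound on $D(T)$ and shows that $\theta\in\Theta$. Parts (d) and (c) of Lemma 3 give the other bound. ∎

*Proof of Theorem 2.* Fix a small $\delta>0$ and set
$$r=1,\quad J=n^{1/(2\alpha+d_0)+2\delta}\quad\text{in case (a)},$$
$$r=d_0-1,\quad J=n^{1/(2\alpha+d_0-1)-\delta}\quad\text{in case (b)}.$$
In both cases put $K=J^{2\alpha/(2\alpha+d_0)}n^{3d\delta}$ and $N=nJ^{-2\alpha}$. For small $\delta$, we have $K=o(J)$ and $N$ grows as a power of $n$.

Let $\varphi\ne0$ be a smooth radial function supported in the unit disc of $\mathbb R^{d_0}$. Define an oscillation, a bump and their combination:
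$$u(x)=cJ^{-\alpha}\sum_{i\le r}\cos(Jx_i),\qquad b(x)=cK^{-\alpha}\varphi(Kx_1,\dots,Kx_{d_0}),\qquad f_n=2u+b.$$
For small $c$, $u\in\mathcal F^0_r$ and $f_n\in\mathcal F^0_{d_0}$. We have $|u|_X^2\le CN$. Also $\mathbb E|b|_X^2\le CnK^{-2\alpha-d_0}=o(N)$, so $|b|_X^2=o(N)$ in probability.

*Step 1: the posterior must fit the oscillation.* First let the truth be $u$. By the assumption in dimension $r$, Lemma 6 applies with a rate $n^{-\gamma}$ that is smaller than $J^{-\alpha}$ by a power of $n$. Since $\Lambda_\theta(u)\le|u|_X|u-Su|_X$, the posterior concentrates on
$$\Theta_1=\{\theta\in\Theta:\Lambda_\theta(u)\le N/m\}.$$

Fix $\zeta>0$ and let $\Theta_2=\{\theta\in\Theta:\Lambda_\theta(u)\ge\zeta N\}$. Change the truth from $u$ to $f_n$, keeping the same design and errors. By (5), the log marginal likelihood changes by
$$-\frac{\Lambda_\theta(2u+b)-\Lambda_\theta(u)+2\langle\xi,(u+b)-S(u+b)\rangle}{2\sigma^2}.$$
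The noise term is $\tilde O(\sqrt N)$ by Lemma 3(b). Moreover, $\Lambda_\theta^{1/2}$ is a seminorm and $\Lambda_\theta(b)\le|b|_X^2=o(N)$. So the change is uniformly $o(N)$ on $\Theta_1$, and at most $-c'\zeta N$ on $\Theta_2$. With subscripts indicating the truth,
$$\Pi^n_{f_n}(\Theta_2)\le e^{-c'\zeta N+o(N)}\big/\,\Pi_u^n(\Theta_1)\to0.$$

From now on the truth is $f_n$. The assumption in dimension $d_0$ and Lemma 6 bound $D(T)$. Applying Lemma 3(c) to $J^\alpha u$ as well, we find that typical $\theta$ satisfy
$$D(T)\le n^{d_0/(2\alpha+d_0)+\delta},\qquad\|u-Su\|_G^2\le3\zeta J^{-2\alpha}.\tag{13}$$

*Step 2: some relevant direction is left unresolved.* Fix an integer $j>2/\delta$, and let $\Delta_z$ be the $j$th order forward difference with step $z$. By (1),
$$|\Delta_zh|\le Cn^{-2}\|h\|_T\qquad\text{whenever }\|Tz\|\le n^{-\delta}.\tag{14}$$

Suppose a unit vector $e$ in the span of the first $r$ axes has $\|Te\|\le Jn^{-\delta}$. Since $\|Su\|_T\le C\sqrt n$, (13) and (14) give
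$$\|\Delta_{e/J}u\|_2\le(C2^j\sqrt\zeta+o(1))J^{-\alpha}.$$
But $\Delta_{e/J}\cos(Jx_i)$ is a sinusoid in $x_i$ of amplitude $|2\sin(e_i/2)|^j$. These sinusoids are asymptotically orthogonal, uniformly in their phases, and $\max_i|e_i|\ge d^{-1/2}$. Hence $\|\Delta_{e/J}u\|_2\ge c_jJ^{-\alpha}$. We fix $\zeta$ small enough to make this a contradiction. By the min-max characterization of eigenvalues, $a_r>Jn^{-\delta}$.

In case (a), all nonzero eigenvalues of $T$ are equal. A rank of at least $d_0$ would give $D(T)\ge n^{d_0/(2\alpha+d_0)+d_0\delta}$, contrary to (13). So $a_{d_0}=0$.

In case (b), $a_{d_0}>Kn^{-\delta}$ would give
$$D(T)\ge(Jn^{-\delta})^{d_0-1}Kn^{-\delta}\ge n^{d_0/(2\alpha+d_0)+d\delta},$$
again contrary to (13).

In either case $a_{d_0}\le Kn^{-\delta}$. So the span of the first $d_0$ axes contains a unit vector $e$ with $\|Te\|\le Kn^{-\delta}$.

*Step 3: the bump is missed.* Write $\Delta=\Delta_{e/K}$ and
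$$V_l=\{x:\|(x_1,\dots,x_{d_0})\|\le l/K,\ \|(x_{d_0+1},\dots,x_d)\|\le1/4\}.$$
We have $\|\hat f\|_T\le\|Y\|/\sigma=O(\sqrt n)$, and posterior variances given $\theta$ do not exceed prior variances. So (14) shows that $(\Delta f(x))^2$ has conditional posterior mean $O(n^{-3})$ for every $x$. With conditional probability tending to one, the root mean square of $\Delta f$ over $V_{j+1}$ is therefore at most $1/n=o(K^{-\alpha})$.

The root mean square of $\Delta b$ over $V_{j+1}$ is a fixed positive multiple of $K^{-\alpha}$. It is positive because a nonzero compactly supported function cannot have a vanishing $j$th difference, and it does not depend on $e$ because $\varphi$ is radial. Also $\Delta u=O(J^{-\alpha})=o(K^{-\alpha})$. Since $\|\Delta g\|_{L_2(V_{j+1})}\le2^j\|g\|_{L_2(V_{2j+1})}$ for any $g$, the root mean square of $f-f_n$ over $V=V_{2j+1}$ is at least $c''K^{-\alpha}$.

Let $v\asymp K^{-d_0}$ be the mass of $V$ under the uniform law on $\mathbb U(1/2)$. Give $G_n^*$ the density $1-v^{2/p}+v^{-1/q}1_V$ with respect to that law. Then $G_n^*\in\mathcal G_p$, and with posterior probability tending to one,
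$$\|f-f_n\|_{G_n^*}\ge c''v^{1/p}K^{-\alpha}\asymp K^{-(\alpha+d_0/p)}.$$
Taking $\delta$ arbitrarily small gives both stated exponents. ∎

### 3.4 Rescaling alone

Under *GPr*, a sufficiently finer rescaling can reproduce the current fit at little cost. A bump therefore never has to compete with another feature.

**Lemma 7.** *Let $m^5\le K\le n$ and $a\le K/m^5$. Suppose $\|h\|_{aI}\le n$ and $\sup_{\mathbb U}|h|\lesssim1$. Then there is $\tilde h$ such that $\|\tilde h\|_{KI}^2\lesssim K^d$ and $\sup_{\mathbb U}|h-\tilde h|$ is negligible.*

*Proof.* Put $\tau=m^3/K$. Take a radial segment in $\mathbb U$ of length $m^5/K$ ending on the boundary, and prolong it outward by $\tau$. By (1), $h$ differs negligibly from a polynomial of degree $m$ on the longer segment. The extremal property of Chebyshev polynomials shows that prolonging multiplies the maximum modulus of this polynomial by at most $\cosh(m\,\mathrm{arccosh}(1+2/m^2))\le e^2$. Thus $|h|\lesssim1$ on $\mathbb U(1+\tau)$.

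Let $\chi$ be the indicator of $\mathbb U(1+\tau/2)$ convolved with $N(0,(m/K)^2I)$. Then $1-\chi$ is negligible on $\mathbb U$, and $\chi$ has negligible $L_2$ norm outside $\mathbb U(1+\tau)$. Since $|h|\le n$ everywhere, $\|\chi h\|_{L_2(\mathbb R^d)}\lesssim1$.

The Fourier transform of $\chi h$ is the convolution of $\hat\chi$ with the measure $\psi\,d\mu_{aI}$ representing $h$. Each factor has total mass polynomial in $n$ and negligible mass outside $\|\omega\|\le K/2$. For the first, use $|\hat\chi(\omega)|\le C\exp(-m^2\|\omega\|^2/(2K^2))$. For the second, use Cauchy–Schwarz. So removing the frequencies $\|\omega\|>K$ changes $\chi h$ by a uniformly negligible amount. Call the result $\tilde h$ and apply (2). ∎

*Proof of Theorem 3.* Put $K=n^{1/(2\alpha+d+d_0)}$ and write $h_a=S_{(aI,\sigma)}f_0$. We first show that
$$\sup_{\mathbb U(7/8)}|f_0-h_a|\lesssim a^{-\alpha}+a^d/n,\qquad m^4<a\le n.\tag{15}$$
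Take $f_a$ from the proof of Lemma 4. The Fourier transform of $\phi$ divided by that of $e^{-\|x\|^2}$ is smooth and compactly supported. Hence $f_a=\int\kappa_{aI}(\cdot,y)g(y)\,dy$ for a function $g$ with $|g|\le Ca^d$. By Lemma 2(c),
$$|f_a(x)-Sf_a(x)|=\Big|\int\kappa^*(x,y)g(y)\,dy\Big|\lesssim a^d/n.$$
The remainder $f_0-f_a$ contributes $\tilde O(a^{-\alpha})$ by Lemma 2(b). This proves (15).

Now take a typical $\theta=(aI,\sigma)$. By (9), $(D(T)/n)^{1/2}\lesssim n^{-\alpha/(2\alpha+d)}\le K^{-\alpha}$. In view of Lemma 3(d), it suffices to prove $\|f_0-h_a\|_\infty\lesssim K^{-\alpha}$. For $a>K/m^5$, this follows from (15).

Suppose $a\le K/m^5$. Let $\theta'=(KI,\sigma)$, and apply Lemma 7 to $h_a$. Inserting the resulting $\tilde h$ in (4) at $\theta'$ gives
$$\Lambda_{\theta'}(f_0)+|h_a-h_K|_X^2\le|f_0-h_a|_X^2+\tilde O(K^d)=\Lambda_\theta(f_0)-\sigma^2\|h_a\|_{aI}^2+\tilde O(K^d).$$
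On the other hand, (10), (5) and Lemma 3(a,b) give
$$\Lambda_\theta(f_0)-\Lambda_{\theta'}(f_0)\lesssim K^d+|h_a-h_K|_X.$$
Together these imply
$$\|h_a\|_{aI}^2+|h_a-h_K|_X^2\lesssim K^d=nK^{-2\alpha-d_0}.$$
Lemma 3(c), applied at $\theta'$ to $\tilde h-h_K$ with $u=0$, gives $\|h_a-h_K\|_G\lesssim K^{-\alpha-d_0/2}$. We can now use Lemma 5 with $t=1/K$, $g_1=h_K-h_a$ and $g_2=f_0-h_K$, the last being controlled by (15). Since $R=I$ we have $\Omega=0$, and the theorem follows. ∎

## 4 Discussion

Our rates are worst case rates over a Hölder ball, the sense in which the $L_2$ rates of these models are called optimal. The functions $f_n$ in the lower bounds change with $n$, and we do not claim the reversal at a fixed $f_0$. At every large sample size, however, some function in the class exhibits it.

Masking is not confined to localized features. Steps 1 and 2 in the proof of Theorem 2(a) use only that $f_n\in\mathcal F^0_{d_0}$ and $\|b\|_G=o(J^{-\alpha})$. They apply equally to $b=n^{-\delta}J^{-\alpha}\sum_{i\le d_0}\sin x_i$. So *GPvs* can discard a variable whose smooth additive effect is nearly of size $n^{-\alpha/(2\alpha+d_0)}$, far above the parametric scale $n^{-1/2}$.

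The condition $d-d_0\le2\beta+4$ enters only through the term $\Omega$. A projection can carry observations from the edge of the disc, where $L_2$ control is weakest, to predictions near its center. We do not know whether Theorem 1(a) holds without the condition. The lower bounds and Corollary 1 do not use it. We also do not know whether the exponent in Theorem 2(b) is attained. Our proofs rely on Gaussian conjugacy and do not cover classification or density models.

Theorem 2 concerns priors under which a single matrix $T$ serves the whole function. A sum of independent processes of different ranks falls outside it, and could assign the oscillation and the bump to different terms. Whether such sums remove the cost of dimension adaptability remains open.
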